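\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\support}{support}
\DeclareMathOperator{\Reduce}{Reduce}
\DeclareMathOperator{\LSum}{LayeredSum}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{A deterministic near-linear time approximation\\ for sums of discrete random variables\\ of polylogarithmic bit length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that receives $n$ independent integer random variables, as tables of total size $N$, and computes within a factor of $1\pm\eps$ the probability that their sum meets a given deadline. It runs in time $\Ot(N+\min\{n/\eps^2,\,N\sqrt n/\eps\})$, where $\Ot$ hides a polynomial in $\log(N/\eps)$ and in the bit length of the values and probabilities. In particular, for weights of polylogarithmic bit length, knapsack solutions can be approximately counted in deterministic time $\Ot(\min\{n/\eps^2,\,n^{3/2}/\eps\})$. The best previous deterministic exponent of $n$ was $2.4$. The algorithm rests on a support-reduction operator whose main error term does not grow when the operator is applied after every addition. The same operator approximates the whole sum to Kolmogorov distance $\eps$ in time $\Ot(N/\eps)$.
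\end{abstract}

\section{Introduction}

The support of a sum of independent discrete random variables can be exponential in the number of summands. A standard remedy is to replace each partial sum by a variable with a small support~\cite{CSW,GKM,GMW}. Cohen, Fried and Weiss~\cite{CFW} showed how to make one such replacement optimally with respect to the Kolmogorov distance. They noted that optimality is no longer guaranteed when the replacement is repeated, and that the advantage of the approach over sampling is that its error bounds hold with certainty. This certainty has been expensive. The errors of $n$ replacements can add up~\cite{CSW}, so the usual analysis allows each an error of $\eps/n$ and needs tables of size $n/\eps$.

The contribution of this paper is a deterministic operator that avoids this factor of $n$, and a resulting algorithm for deadline probabilities whose time is nearly linear in the number of summands. The next two paragraphs fix how accuracy and time are measured.

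Let $S=X_1+\dots+X_n$ be a sum of independent random variables and let $F_S$ be its distribution function. An approximation $X'$ of the whole sum is judged by the Kolmogorov distance $d_K(S,X')=\sup_t|F_S(t)-F_{X'}(t)|$. For a single deadline $T$ we ask for more, namely a small relative error in $F_S(T)$. This probability may be exponentially small in $n$.

Each $X_i$ is given as an explicit table. Its values lie in $\{0,\dots,U\}$ and its probabilities are fractions with denominators at most $2^b$, where $U,b\ge1$. We assume that $1/\eps$ is an integer and put
\[
N=\sum_i|\support(X_i)|,\qquad \ell=b+\lceil\log_2(16NU/\eps)\rceil .
\]
Time is counted in bit operations, and $\Ot(\cdot)$ hides a fixed power of $\ell$. The hidden factor is thus polylogarithmic whenever the input numbers have polylogarithmic bit length.

\begin{definition}
A number $p$, written in floating point, is a relative $\eps$-approximation of $q\ge0$ if $(1-\eps)q\le p\le(1+\eps)q$.
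\end{definition}

Our main result, Theorem~\ref{thm:main}, is that a relative $\eps$-approximation of $F_S(T)$ can be computed deterministically in time $\Ot(N+\min\{n/\eps^2,N\sqrt n/\eps\})$. A special case is the problem \#Knapsack of counting the subsets of $n$ weights whose sum is at most $T$. For weights of polylogarithmic bit length we obtain what is, to our knowledge, the first deterministic approximation scheme for it with time nearly linear in $n$.

Section~\ref{sec:related} reviews earlier algorithms and the ideas that we borrow. Section~\ref{sec:alg} develops the algorithm and proves the main theorem. Section~\ref{sec:app} derives the consequences for the Kolmogorov distance and for \#Knapsack, and Section~\ref{sec:disc} discusses limitations and open questions.

\section{Related work}\label{sec:related}

Cohen, Shimony and Weiss~\cite{CSW} estimate deadline probabilities in plans by trimming the table after each addition. For a sum, this gives Kolmogorov error $\eps$ in time $\Ot(nN/\eps)$, and they show that the linear growth of the error is tight for their operator. Optimal single reductions are computed in~\cite{CFW} and, for one-sided error, in~\cite{CGW}. Our operator makes no attempt to be optimal in a single step. It is designed so that its guarantee survives further additions.

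Deterministic schemes with relative error have been studied mostly for \#Knapsack. Up to logarithmic factors, Gopalan et al.~\cite{GKM} obtained time $n^3/\eps$, Gawrychowski, Markin and Weimann~\cite{GMW} obtained $n^{2.5}/\eps^{1.5}$, and Jin, Park and Saha~\cite{JPS} obtained $n^{2.4}/\eps^{1.4}$. Li and Shi~\cite{LS} gave a scheme for general independent integer variables, with a time bound that is at least cubic in $n$.

Randomized schemes have been faster. After the algorithms of Dyer~\cite{Dyer} and of Feng and Jin~\cite{FJ}, two recent papers reached time almost linear in $n$~\cite{CMMZ,NL}. Closest to our analysis is that of Chen, Ma, Mao and Zhang~\cite{CMMZ}. They write the threshold as a sum of smooth functions over dyadic scales and evaluate these using a random period. We also smooth the threshold at every dyadic scale, but only in the analysis, and we make no random choices.

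Several ingredients are classical. We use exponential tilting to make small probabilities large, as in numerical work on tails~\cite{NJK}, and a smoothing argument in the style of Esseen. Discretization by matching moments appears in Miller and Rice~\cite{MR}, and its local form is the recombination of Litterer and Lyons~\cite{LL}. Moving light mass to coarser dyadic levels is the idea of the q-digest~\cite{SBAS}, and summaries whose error survives unions of data sets are studied in~\cite{ACH}. What we add is an invariant for such a structure that survives convolution and controls relative error.

\section{An algorithm for approximating sums}\label{sec:alg}

Shift each $X_i$ so that its smallest value is $0$, and shift $T$ accordingly. We may assume that $T$ is an integer with $0\le T<nU$, since outside this range the answer is $0$ or $1$. We often use that $\ell\ge5$ and $2^\ell\ge2^{b+4}nU/\eps$.

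A \emph{table} is a nonnegative measure $\nu$ on $\mathbb Z$ with finite support. We write $|\nu|$ for its mass, $\nu(f)$ for $\sum_xf(x)\nu(x)$, and $*$ for convolution. For a parameter $\theta\ge0$ define
\[
Z_i=E\,e^{-\theta X_i},\qquad \mu_i(x)=\frac{P(X_i=x)\,e^{-\theta x}}{Z_i},\qquad \mu=\mu_1*\dots*\mu_n,
\]
and, for any table $\nu$ and real $t$,
\[
\Psi_\nu(t)=\sum_{x\le t}e^{-\theta(t-x)}\nu(x).
\]
Since $\mu(x)=P(S=x)e^{-\theta x}/(Z_1\cdots Z_n)$, we have
\begin{equation}\label{eq:tilt}
F_S(T)=Z_1\cdots Z_n\,e^{\theta T}\,\Psi_\mu(T).
\end{equation}
Since $Z_i\ge P(X_i=0)\ge2^{-b}$, we also have
\begin{equation}\label{eq:tail}
\mu_i(\{x:\theta x\ge a\})\le2^be^{-a}\qquad\text{for all }a>0 .
\end{equation}

We begin by showing that, for a suitable $\theta$, the quantity $\Psi_\mu(T)$ is not very small.

\begin{lemma}\label{lem:tilt}
In time $\Ot(N)$ one can find a rational $\theta\in[0,\ell]$ with $O(\ell)$ bits such that $\Psi_\mu(T)\ge2^{-9\ell}$.
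\end{lemma}

\begin{proof}
Let $M(\theta)$ be the mean of $\mu$. It can be evaluated to within $1/16$ in time $\Ot(N)$. Its derivative is minus the variance of $\mu$, so $|M'|\le nU^2$. By~\eqref{eq:tail}, $M(\ell)\le nU2^be^{-\ell}<1/16$. Whenever $M(\theta)\le T+3/4$, Markov's inequality gives
\[
\mu([0,T])\ge1-\frac{T+3/4}{T+1}\ge\frac1{4nU}.
\]
So if the computed value of $M(0)$ is at most $T+5/8$, we can take $\theta=0$.

Otherwise $M(0)>T+1/2>M(\ell)$. We bisect $[0,\ell]$ until the computed value is within $1/8$ of $T+1/2$, which takes $O(\ell)$ steps. Then $T+1/4\le M(\theta)\le T+3/4$. As $M(\theta)\le T+nU\mu((T,\infty))$, both $\mu([0,T])$ and $\mu((T,\infty))$ are at least $1/(4nU)$.

Let $Y_i,Y_i'$ have law $\mu_i$, all independently, and put $S_j=\sum_{i\le j}Y_i'+\sum_{i>j}Y_i$. Each $S_j$ has law $\mu$, and $S_0$ and $S_n$ are independent. The event that $S_0\le T<S_n$ and $\theta Y_i'<4\ell$ for all $i$ has probability at least
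\[
(4nU)^{-2}-n2^be^{-4\ell}\ge2^{-2\ell}.
\]
On this event some $j<n$ satisfies $S_j\le T<S_{j+1}\le S_j+Y'_{j+1}$. By the union bound, the set $\{x\le T:\theta(T-x)<4\ell\}$ has $\mu$-mass at least $2^{-2\ell}/n\ge2^{-3\ell}$. Hence $\Psi_\mu(T)\ge e^{-4\ell}2^{-3\ell}\ge2^{-9\ell}$.
\end{proof}

From now on $\theta$ is either this value or $0$. Put
\[
r=14\ell,\qquad \tau=2^{-r},\qquad \eta=\frac{\eps}{8\ell},\qquad \gamma=\frac{\eta}{200r},\qquad \rho_s=r2^s .
\]
Let $W$ be the largest power of two not exceeding $\min\{1/\theta,2nU\}$, except that $W=1$ if $\theta>1$. Let $L$ be the largest nonnegative integer with $3\rho_L\le W$, and let $L=0$ if there is none. Then
\[
2W>\min\{1/\theta,2nU\},\qquad W<6r2^L,\qquad L+1\le\ell ,
\]
and if $L\ge1$ then $\theta W\le1$. A \emph{window} is an interval $[aW,(a+1)W)$ and an \emph{$s$-cell} is an interval $[a2^s,(a+1)2^s)$, where $a\in\mathbb Z$ and $0\le s\le L$. Every cell lies in one window.

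In Step 1 we define a representation with two error parameters: the relative error $\eta$, which stays fixed under convolution, and an additive defect, which accumulates. In Step 2 we shrink a representation at the price of an increase of only $O(r\tau)$ in the defect. In Step 3 we alternate the two operations.

\subsection*{Step 1: A representation that survives convolution}

For $s\ge1$ let $G_s$ be a sum of $r$ independent variables, each uniform on the real interval $[-2^s,2^s]$. Thus $|G_s|\le\rho_s$. For a bounded Borel function $f$ put $f_s(x)=Ef(x+G_s)$. For a difference $\Delta$ of two tables define
\[
\|\Delta\|_0=\sum_x|\Delta(x)|,\qquad \|\Delta\|_s=\sup_{|f|\le1}|\Delta(f_s)|\quad(s\ge1).
\]
These are translation-invariant seminorms, so $\|\Delta*\nu\|_s\le\|\Delta\|_s|\nu|$ for every table $\nu$. Also $\|\Delta\|_s\le\|\Delta\|_0$.

Two tables that are close in $\|\cdot\|_s$ can still disagree at a sharp threshold, but only on account of the mass near that threshold. The next definition limits this mass.

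\begin{definition}
A table $R$ is $(s,d)$-flat if, for every real $t$,
\[
R([t-3\rho_s,\,t+3\rho_s])\le\eta\,\Psi_R(t)+d .
\]
\end{definition}

\begin{lemma}\label{lem:flat}
Let $R$ be $(s,d)$-flat, let $R'$ be $(s,d')$-flat, and let $\nu$ be a table with $|\nu|\le1$. Then $R+R'$ is $(s,d+d')$-flat and $R*\nu$ is $(s,d)$-flat.
\end{lemma}

\begin{proof}
For the first claim, add the two inequalities. For the second, multiply the inequality for $R$ at $t-y$ by $\nu(y)$ and sum over $y$.
\end{proof}

Note that $\eta$ is unchanged in both conclusions. This is the reason why the main error term will not depend on the number of operations.

A \emph{layered table} is a sequence $A=(A_0,\dots,A_L)$ of tables. Its \emph{entries} are the atoms of all its layers. We write $A_{<s}=A_0+\dots+A_{s-1}$ and $\bar A=A_{<L+1}$.

\begin{definition}\label{def:rep}
A layered table $A$ represents a table $\nu$ with defect $d$ if there are tables $H_0=\nu,H_1,\dots,H_L,H_{L+1}=\bar A$, each of mass at most $1$, such that
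\begin{enumerate}
\item[(i)] $\|H_s-H_{s+1}\|_s\le d$ for $0\le s\le L$;
\item[(ii)] $R_s=H_s-A_{<s}$ is nonnegative and $(s,d)$-flat for $1\le s\le L$.
\end{enumerate}
We put $R_{L+1}=0$.
\end{definition}

Informally, layer $s$ holds mass that may be rearranged inside $s$-cells, and $R_s$ records the mass that has reached this layer, before any such rearrangement. The tables $H_s$ and $R_s$ are never computed.

\begin{proposition}\label{prop:query}
If $A$ represents $\nu$ with defect $d$, then for every real $t$,
\[
|\Psi_{\bar A}(t)-\Psi_\nu(t)|\le\frac\eps3\,\Psi_\nu(t)+6\ell d .
\]
\end{proposition}

\begin{proof}
Let $f(x)=e^{-\theta(t-x)}$ for $x\le t$ and $f(x)=0$ for $x>t$. Put $a_s=H_s(f)=\Psi_{H_s}(t)$. We claim that
\begin{equation}\label{eq:step}
|a_{s+1}-a_s|\le2\eta a_s+4d\qquad(0\le s\le L).
\end{equation}
For $s=0$ this follows from (i). For $s\ge1$ let $R=R_s$ and $R'=A_s+R_{s+1}$. Both are nonnegative, and $R-R'=H_s-H_{s+1}$. Write $J_k=[t-k\rho_s,t+k\rho_s]$.

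Let $\kappa=Ee^{\theta G_s}$, which is at least $1$ by Jensen's inequality. The function $f_s/\kappa$ takes values in $[0,1]$ and equals $f$ outside $J_1$. Hence (i) gives
\[
|a_{s+1}-a_s|\le d+R(J_1)+R'(J_1).
\]
If $u$ is the indicator of $J_2$, then $u_s$ equals $1$ on $J_1$ and $0$ outside $J_3$. Therefore
\[
R'(J_1)\le R'(u_s)\le R(u_s)+d\le R(J_3)+d .
\]
Finally, $R(J_3)\le\eta\Psi_R(t)+d\le\eta a_s+d$ by (ii). This proves~\eqref{eq:step}.

With $D_s=|a_s-a_0|$ we get $D_{s+1}\le(1+2\eta)D_s+2\eta a_0+4d$. Since $L+1\le\ell$ and $2\eta\ell=\eps/4$,
\[
D_{L+1}\le\ell e^{1/4}(2\eta a_0+4d)\le\frac\eps3a_0+6\ell d.\qedhere
\]
\end{proof}

The \emph{product} $C=A\otimes B$ of two layered tables is defined by
\[
C_s=\sum_{\max\{i,j\}=s}A_i*B_j,\qquad\text{so that}\qquad C_{<s}=A_{<s}*B_{<s}.
\]

\begin{lemma}\label{lem:product}
If $A$ represents $\nu$ with defect $d$ and $B$ represents $\nu'$ with defect $d'$, then $A\otimes B$ represents $\nu*\nu'$ with defect $d+d'$.
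\end{lemma}

\begin{proof}
Let $H_s,R_s$ and $H'_s,R'_s$ be the tables of Definition~\ref{def:rep} for $A$ and for $B$. For the product we use $H_s*H'_s$. Condition (i) follows from
\[
H_s*H'_s-H_{s+1}*H'_{s+1}=(H_s-H_{s+1})*H'_s+H_{s+1}*(H'_s-H'_{s+1}).
\]
Condition (ii) follows from Lemma~\ref{lem:flat} and
\[
H_s*H'_s-A_{<s}*B_{<s}=R_s*H'_s+A_{<s}*R'_s.\qedhere
\]
\end{proof}

\subsection*{Step 2: Reducing the size of a representation}

We use two operations. \emph{Recombination} limits the number of atoms in a cell, and \emph{promotion} limits the number of occupied cells in a window.

\begin{lemma}[Recombination]\label{lem:recombine}
Let $\nu$ be a table supported in one $s$-cell. There is a table $\nu'$ supported on at most $r$ points of $\support(\nu)$ such that $|\nu'|=|\nu|$,
\[
\|\nu'-\nu\|_s\le2\tau|\nu|,\qquad\text{and}\qquad \nu'(e^{\lambda x})\le(1+\tau)\,\nu(e^{\lambda x})\ \text{ for }|\lambda|\le1/W .
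\]
If $|\nu|\le1$, the support lies in $[0,nU]$ and the weights are multiples of $\tau^4$, then $\nu'$ can be computed exactly in time $\Ot(|\support(\nu)|)$.
\end{lemma}

\begin{proof}
For $s=0$ take $\nu'=\nu$. Otherwise insert the atoms of $\nu$ one at a time. Whenever $r+1$ atoms are present, their vectors $(1,x,\dots,x^{r-1})$ are linearly dependent, and the coefficients of a dependence sum to zero. Move the weights along this dependence until one of them vanishes. The final table $\nu'$ has the same moments of orders $0,\dots,r-1$ as $\nu$.

After each elimination, the weights are the unique solution of a Vandermonde system whose right-hand side consists of moments of the atoms inserted so far. By Cramer's rule they have $\Ot(1)$ bits. This gives the time bound.

Let $h=2^s$, let $c$ be the midpoint of the cell, and let $|f|\le1$. The average of $f$ over $[x-h,x+h]$ has derivative $(f(x+h)-f(x-h))/(2h)$ almost everywhere. Applying this $r$ times shows that the derivative of $f_s$ of order $r-1$ is Lipschitz with constant $h^{-r}$. On the cell, $f_s$ is therefore within $(h/2)^rh^{-r}/r!\le\tau$ of its Taylor polynomial of degree $r-1$ at $c$. The difference $\nu'-\nu$ annihilates this polynomial, so $|(\nu'-\nu)(f_s)|\le2\tau|\nu|$.

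Similarly, since $|\lambda|h\le1$, the function $e^{\lambda x}$ is within $e^{\lambda c+1/2}\tau/r!$ of its Taylor polynomial on the cell, and is at least $e^{\lambda c-1/2}$ there. Its integral thus changes by a fraction of at most $2e\tau/r!\le\tau$.
\end{proof}

\begin{lemma}[Promotion]\label{lem:promote}
Let $0\le s<L$ and let $\nu$ be a table with $|\nu|\le1$. There is an $(s+1,78r\tau)$-flat table $Q\le\nu$ such that $\nu-Q$ occupies at most $1+r/\gamma$ of the $s$-cells in each window. It is found by one scan of the sorted table $\nu$.
\end{lemma}

\begin{proof}
In each window, scan the occupied $s$-cells from left to right. Let $c$ be the mass moved to $Q$ so far from this window, initially $0$. From the current cell $I$ move the amount
\[
\min\bigl\{\nu(I),\ \tau(\lfloor\gamma c/\tau\rfloor+1)\bigr\},
\]
taking its atoms in order and splitting at most one of them.

If the cell is not emptied, the amount moved is at least $\max\{\tau,\gamma c\}$. So $c\ge\tau$ after the first such cell, and each later one multiplies $c$ by at least $1+\gamma$. As $c\le1$, there are at most $1+r/\log_2(1+\gamma)\le1+r/\gamma$ such cells in the window.

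To prove flatness, let $J=[t-3\rho_{s+1},t+3\rho_{s+1}]$. Its length is $12r2^s\le2W$, so it meets at most $13r$ of the $s$-cells and at most three windows. Fix a window that meets $J$, and let $c_0$ be the mass moved from those of its cells that lie entirely to the left of $J$. The amount moved from a cell is at most $\gamma c+\tau$, so each cell multiplies $c+\tau/\gamma$ by at most $1+\gamma$. Since $13r\gamma\le1$, the window contributes to $Q(J)$ at most
\[
\bigl((1+\gamma)^{13r}-1\bigr)(c_0+\tau/\gamma)\le26r(\gamma c_0+\tau).
\]
The mass $c_0$ lies in $[t-2W,t]$, and $\theta W\le1$. It therefore contributes at least $e^{-2}c_0$ to $\Psi_Q(t)$. Summing over the windows that meet $J$ gives
\[
Q(J)\le26e^2r\gamma\,\Psi_Q(t)+78r\tau\le\eta\,\Psi_Q(t)+78r\tau.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$s=0,\dots,L$}{
 If $s<L$, apply Lemma~\ref{lem:promote} to $A_s$ and move $Q$ from $A_s$ to $A_{s+1}$.\;
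 Apply Lemma~\ref{lem:recombine} to the part of $A_s$ in each $s$-cell.\;
 Round the weights of $A_s$ down to multiples of $\tau^2$.\;
}
Find the longest initial segment and the longest final segment of $\support(\bar A)$ that each have $\bar A$-mass at most $\tau$. Delete their points from all layers.\;
\Return $A$\;
\caption{$\Reduce(A)$}
\end{algorithm}

\begin{proposition}\label{prop:reduce}
Let $A$ represent $\nu$ with defect $d$. Assume that its entries lie in $[0,nU]$ and that its weights are multiples of $\tau^4$. Then $\Reduce(A)$ represents $\nu$ with defect $d+78r\tau$ and has $O(\ell^5/\eps)$ entries in each window. It uses only points of $\support(\bar A)$, and it is computed in time $\Ot(1)$ per entry of $A$.
\end{proposition}

\begin{proof}
We update the tables of Definition~\ref{def:rep} as the procedure runs.

When $Q$ moves from layer $s$ to layer $s+1$, we keep every $H_j$. The only prefix sum that changes is $A_{<s+1}$, so the only effect is that $R_{s+1}$ gains $Q$. By Lemmas~\ref{lem:flat} and~\ref{lem:promote}, the new $R_{s+1}$ is $(s+1,d+78r\tau)$-flat. This happens once for each $s$.

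Every other change replaces a layer $A_s$ by a table $A_s+\Delta$ of no larger mass. We then add $\Delta$ to $H_{s+1},\dots,H_{L+1}$. No $R_j$ changes, so each $H_j=A_{<j}+R_j$ is still a table of mass at most $1$. Among the differences in (i), only $H_s-H_{s+1}$ changes, and its seminorm grows by at most $\|\Delta\|_s$. For a fixed $s$, recombination costs at most $2\tau$, rounding at most $(nU+1)\tau^2\le\tau$, and the final deletion at most $2\tau$. The total is less than $78r\tau$.

At the end, a layer $s<L$ occupies at most $1+r/\gamma$ cells of each window, and layer $L$ at most $W/2^L<6r$. Each cell holds at most $r$ atoms. A window therefore has $O(\ell r^2/\gamma)=O(\ell^5/\eps)$ entries.

No step creates a new point, so each layer has at most $|\support(\bar A)|$ atoms throughout. Promotion keeps the weights multiples of $\tau^4$. The time bound now follows from Lemmas~\ref{lem:recombine} and~\ref{lem:promote}.
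\end{proof}

\subsection*{Step 3: Assembling the algorithm}

We first replace each $\mu_i$ by a table $\nu_i$ with short weights. Delete the points with $\theta x>r$, and lower every other weight by at most $2\tau^2$ to a nonnegative multiple of $\tau^2$. All the $\nu_i$ are computed in time $\Ot(N)$. By~\eqref{eq:tail},
\begin{equation}\label{eq:leaf}
\|\mu_i-\nu_i\|_0\le2^be^{-r}+2N\tau^2\le2\tau .
\end{equation}
The order of the additions is given by a binary tree $\mathcal T$ with leaves $1,\dots,n$.

\begin{algorithm}[ht]
\DontPrintSemicolon
At each leaf $i$, compute $\Reduce((\nu_i,0,\dots,0))$.\;
At each internal node, from the bottom up, compute $\Reduce(A\otimes B)$, where $A$ and $B$ are the layered tables of its children.\;
\Return the layered table of the root\;
\caption{$\LSum(X_1,\dots,X_n,\theta,\eps,\mathcal T)$}
\end{algorithm}

The weights returned by $\Reduce$ are multiples of $\tau^2$, so those of each product are multiples of $\tau^4$. Hence Proposition~\ref{prop:reduce} applies at every node.

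\begin{proposition}\label{prop:accuracy}
For every tree $\mathcal T$, the output $A$ of $\LSum$ satisfies
\[
|\Psi_{\bar A}(t)-\Psi_\mu(t)|\le\frac\eps3\,\Psi_\mu(t)+2^{-10\ell}\qquad\text{for all real }t.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:leaf}, $(\nu_i,0,\dots,0)$ represents $\mu_i$ with defect $2\tau$; take $H_s=\nu_i$ for $s\ge1$. There are $2n-1$ calls to $\Reduce$. By Lemma~\ref{lem:product} and Proposition~\ref{prop:reduce}, $A$ represents $\mu$ with defect $d=160nr\tau$. Since $n\le2^\ell/32$ and $\ell\ge5$,
\[
6\ell d\le420\,\ell^2\,2^{-13\ell}\le2^{-10\ell}.
\]
Now apply Proposition~\ref{prop:query}.
\end{proof}

It remains to count the occupied windows.

\begin{lemma}\label{lem:size}
The layered table of a node with $k$ leaves in its subtree has $O(\ell^7\sqrt k/\eps)$ entries. If $\theta=0$, it has $O(\ell^5/\eps)$ entries.
\end{lemma}

\begin{proof}
If $\theta=0$ then $W>nU$, so only one window is occupied and Proposition~\ref{prop:reduce} gives the claim.

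In general, each $\nu_i$ is supported in $[0,D]$ with $D=2rW$, because $\min\{U,r/\theta\}\le2rW$. Let $m_i$ be the mean of $\nu_i/|\nu_i|$. Hoeffding's lemma~\cite{Hoeffding} states that a variable $Y$ with values in $[0,D]$ satisfies $Ee^{\lambda(Y-EY)}\le e^{\lambda^2D^2/8}$. As $|\nu_i|\le1$, it gives $\nu_i(e^{\lambda(x-m_i)})\le e^{\lambda^2D^2/8}$.

Let $m$ be the sum of the $m_i$ over the $k$ leaves, and let $\lambda=\pm1/(D\sqrt k)$, so that $|\lambda|\le1/W$. The quantity $\bar A(e^{\lambda x})$ is multiplicative under $\otimes$. Promotion leaves it unchanged, and rounding and deletion cannot increase it. Within one call to $\Reduce$, mass that has been recombined is not promoted or recombined again. By Lemma~\ref{lem:recombine}, a call therefore multiplies this quantity by at most $1+\tau$. Just before the final deletion at our node,
\[
\bar A(e^{\lambda(x-m)})\le(1+\tau)^{2n}e^{1/8}\le3 .
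\]
By Markov's inequality, each of the sets $\{x\ge m+rD\sqrt k\}$ and $\{x\le m-rD\sqrt k\}$ then has mass at most $3e^{-r}\le\tau$, so both are deleted. What remains meets at most $4r^2\sqrt k+2$ windows, each with $O(\ell^5/\eps)$ entries.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be independent, with values in $\{0,\dots,U\}$, and given by tables of total size $N$ whose probabilities have denominators at most $2^b$. Given $T$ and $\eps$, a relative $\eps$-approximation of $P(X_1+\dots+X_n\le T)$ can be computed deterministically in time
\[
\Bigl(N+\min\Bigl\{\frac n{\eps^2},\ \frac{N\sqrt n}{\eps}\Bigr\}\Bigr)\cdot\bigl(b+\log(2NU/\eps)\bigr)^{O(1)} .
\]
\end{theorem}

\begin{proof}
Find $\theta$ by Lemma~\ref{lem:tilt} and run $\LSum$. Since $2^{-10\ell}\le(\eps/32)\Psi_\mu(T)$, Proposition~\ref{prop:accuracy} shows that $\Psi_{\bar A}(T)$ is a relative $(\eps/2)$-approximation of $\Psi_\mu(T)$. Evaluate $Z_1\cdots Z_ne^{\theta T}\Psi_{\bar A}(T)$ with relative error $\eps/4$. Apart from exponentials, this involves only sums and products of positive numbers, so mantissas and exponents of $O(\ell)$ bits suffice. By~\eqref{eq:tilt}, the result is a relative $\eps$-approximation of $F_S(T)$.

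The choice of $\theta$ and the work at the leaves take time $\Ot(N)$. At an internal node we list all pairs of entries of the two children, sort them and call $\Reduce$. This takes time $\Ot(1)$ per pair.

If $\mathcal T$ is balanced, then by Lemma~\ref{lem:size} a node with $k$ leaves costs $\Ot(k/\eps^2)$. Each of the $O(\log n)$ levels thus costs $\Ot(n/\eps^2)$.

If $\mathcal T$ adds the variables one at a time, then step $i$ pairs $\Ot(\sqrt n/\eps)$ entries with at most $\ell\,|\support(X_i)|$ entries. The total is $\Ot(N\sqrt n/\eps)$. We use the tree with the smaller bound.
\end{proof}

\section{Applications}\label{sec:app}

We have not implemented the algorithm. The comparisons below are between proven bounds.

\paragraph{Repeated reduction under the Kolmogorov distance.}
Without tilting, one run serves all deadlines, and the table that is carried along depends on $n$ only through $\ell$.

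\begin{theorem}\label{thm:kolmogorov}
For variables as in Theorem~\ref{thm:main}, a random variable $X'$ with $d_K(S,X')\le\eps$ can be computed deterministically in time $\Ot(N/\eps)$. The algorithm adds the variables one at a time and keeps $O(\ell^5/\eps)$ entries between consecutive additions.
\end{theorem}

\begin{proof}
Run $\LSum$ in this order with $\theta=0$, so that $\Psi_\mu=F_S$. Let the law of $X'$ be $\bar A$ with the missing mass $1-|\bar A|$ placed at $nU$. For $t<nU$, Proposition~\ref{prop:accuracy} bounds the error by $\eps/3+2^{-10\ell}\le\eps$. For $t\ge nU$, both distribution functions equal $1$. Finally, undo the initial shift. The size and time bounds follow from Lemma~\ref{lem:size}.
\end{proof}

Up to powers of $\ell$, this saves a factor of $n$ over~\cite{CSW} in both time and table size. It also approximately restores the optimality that is lost under repetition. Apply the algorithm of~\cite{CFW} once, to $X'$, with a support bound $m$. By the triangle inequality, the distance of the result from $S$ exceeds that of the best variable with $m$ values by at most $2\eps$.

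\paragraph{Missing a deadline.}
When a plan almost always finishes on time, the quantity of interest is $P(S>T)$. For an integer $T$ it equals $P(\sum_i(U-X_i)\le nU-T-1)$. Theorem~\ref{thm:main} therefore gives a relative $\eps$-approximation of it in the same time.

\paragraph{Counting knapsack solutions.}
The case of two equally likely values gives the following.

\begin{corollary}\label{cor:knapsack}
Given integers $w_1,\dots,w_n\in[1,U]$ and $T$, a relative $\eps$-approximation of the number of subsets of total weight at most $T$ can be computed deterministically in time
\[
\min\{n/\eps^2,\ n^{3/2}/\eps\}\cdot\bigl(\log(2nU/\eps)\bigr)^{O(1)} .
\]
\end{corollary}

\begin{proof}
Let $X_i$ be uniform on $\{0,w_i\}$. The number of subsets is $2^nF_S(T)$. Apply Theorem~\ref{thm:main} with $N=2n$ and $b=1$.
\end{proof}

Table~\ref{tab:knapsack} compares this with earlier deterministic schemes when $\log U$ is polylogarithmic in $n/\eps$. This includes the word-RAM setting of~\cite{FJ}, in which weights fit in words of $O(\log(n/\eps))$ bits. Ignoring logarithmic factors, the new bound is smaller than each earlier one by a power of $n$, for every $\eps$.

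\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Algorithm & Time, up to logarithmic factors\\
\midrule
Gopalan et al.~\cite{GKM} & $n^3/\eps$\\
Gawrychowski, Markin and Weimann~\cite{GMW} & $n^{2.5}/\eps^{1.5}$\\
Jin, Park and Saha~\cite{JPS} & $n^{2.4}/\eps^{1.4}$\\
Corollary~\ref{cor:knapsack} & $\min\{n/\eps^2,\ n^{1.5}/\eps\}$\\
\bottomrule
\end{tabular}
\caption{Deterministic schemes for \#Knapsack with weights of polylogarithmic bit length.}
\label{tab:knapsack}
\end{table}

\section{Discussion and future work}\label{sec:disc}

For sums of independent variables given by short numbers, a guarantee that holds with certainty is compatible with time nearly linear in the number of summands. The reason is that the relative error is paid once for each of the $L$ scales, while each reduction adds only a defect that is exponentially small in the number of matched moments.

Three limitations suggest further work. First, the hidden power of $\ell$ is large, and we make no claim about practical speed. For very long weights the earlier schemes can be faster, and it would be interesting to make the number of arithmetic operations independent of $U$. Second, we do not know whether our two time bounds can be improved to $\Ot(N+n/\eps)$. The obstacle is that products of layered tables are computed pair by pair. Third, our results cover sequential plans only. The task trees of~\cite{CSW,CFW} also have parallel nodes, which take a maximum, and Lemma~\ref{lem:product} has no evident analogue for that operation.

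\begin{thebibliography}{99}

\bibitem{ACH} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei and K.~Yi. Mergeable summaries. \emph{ACM Transactions on Database Systems}, 38(4), 2013.

\bibitem{CMMZ} L.~Chen, B.~Ma, Y.~Mao and G.~Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

\bibitem{CFW} L.~Cohen, D.~Fried and G.~Weiss. An optimal approximation of discrete random variables with respect to the Kolmogorov distance. arXiv preprint, May 2018.

\bibitem{CGW} L.~Cohen, T.~Grinshpoun and G.~Weiss. Efficient one sided Kolmogorov approximation. arXiv:2207.07916, 2022.

\bibitem{CSW} L.~Cohen, S.~E. Shimony and G.~Weiss. Estimating the probability of meeting a deadline in hierarchical plans. In \emph{IJCAI}, 2015. Full version: arXiv:1503.01327.

\bibitem{Dyer} M.~Dyer. Approximate counting by dynamic programming. In \emph{STOC}, 2003.

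\bibitem{FJ} W.~Feng and C.~Jin. Approximately counting knapsack solutions in subquadratic time. arXiv:2410.22267, 2024.

\bibitem{GMW} P.~Gawrychowski, L.~Markin and O.~Weimann. A faster FPTAS for \#Knapsack. In \emph{ICALP}, 2018.

\bibitem{GKM} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. In \emph{FOCS}, 2011.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{JPS} C.~Jin, J.~Park and B.~Saha. Faster deterministic approximation for counting knapsack. arXiv:2610.14595, 2026.

\bibitem{LS} J.~Li and T.~Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.

\bibitem{LL} C.~Litterer and T.~Lyons. High order recombination and an application to cubature on Wiener space. \emph{Annals of Applied Probability}, 22(4), 2012.

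\bibitem{MR} A.~C. Miller and T.~R. Rice. Discrete approximations of probability distributions. \emph{Management Science}, 29(3), 1983.

\bibitem{NJK} N.~Nagarajan, N.~Jones and U.~Keich. Computing the P-value of the information content from an alignment of multiple sequences. \emph{Bioinformatics}, 21(Suppl.~1):i311--i318, 2005.

\bibitem{SBAS} N.~Shrivastava, C.~Buragohain, D.~Agrawal and S.~Suri. Medians and beyond: new aggregation techniques for sensor networks. In \emph{SenSys}, 2004.

\bibitem{NL} \emph{A nearly linear-time FPRAS for counting knapsack}. arXiv:2612.19605, 2026.

\end{thebibliography}

\end{document}
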